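# The Cost of an Unknown Slope in Poisson Regression on Massive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally $D$-optimal subsampling designs for Poisson regression in one covariate depend on the slope, which has to be learned from the selected responses. We determine how closely any rule that selects $k$ out of $n$ units can approach these designs. We assume a compact parameter range with negative slopes, covariate values spread regularly from a left endpoint to beyond the optimal design points, large $k$, and small $k/n$. The minimax loss in $D$-efficiency, counted in observations and multiplied by the mean response at the left endpoint, is then
$$\frac{e^2-1}{4}\,\log\max\{1,\min\{k,\,n^4/k^5\}\}+O(1).$$
The leading term rises until $k=n^{2/3}$, then falls, and vanishes from $k=n^{4/5}$ on. The lower bound carries over to the risk of every estimator. For $k=\lfloor n^\gamma\rfloor$, $\gamma\ne4/5$, we also find the exact exponent of the loss for every fixed number of stages. With three stages it jumps from $1/5$ to $0$ at $\gamma=4/5$. With two stages, a uniform random pilot loses at least order $\sqrt k$ observations, whereas a pilot on the smallest covariate values loses a bounded number when $k/n$ is fixed.

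## 1. Introduction

When covariates are recorded for very many units but responses are expensive, the units to be measured should be chosen with care. This is a design problem with an upper bound on the design measure, as in Wynn (1977) and Fedorov (1989). For selection algorithms see Wang et al. (2019) and Yang et al. (2026). For Poisson regression in one covariate with a negative slope, Reuter and Schwabe (2024) show that the locally $D$-optimal subsample consists of the units in at most two intervals, one of which starts at the left end of the covariate range. These intervals depend on the unknown slope. As a remedy they suggest a random pilot sample, as used by Cheng et al. (2020) for logistic regression. They do not quantify how much is lost by this or any other remedy.

For designs without an upper bound, Dette et al. (2013) study the efficiency of two-stage procedures, and Freise et al. (2023) prove asymptotic optimality of a sequential procedure. In subsampling, the closest work we know is Wang and Xi (2026). They consider weighted estimators based on a uniform pilot and a budget of $k$ responses, and they reduce the relative excess risk from order $k^{-1/2}$ to $k^{-2/3}$. Their results concern particular procedures, and their benchmark is the best weighted random subsample.

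Here we take the locally $D$-optimal subsample as the benchmark and prove matching upper and lower bounds over all selection rules. A logarithmic cost of learning a design point goes back to Lai and Robbins (1979). We borrow the use of the van Trees inequality (Gill and Levit, 1995) for cumulative losses from work such as Keskin and Zeevi (2014), and geometric stage sizes from batched bandits (Perchet et al., 2016). What is new is the effect of the finite pool of units. The left interval provides information on the slope at no cost, and the positive length of the right interval eventually makes estimation errors harmless. These two effects produce the thresholds $n^{2/3}$ and $n^{4/5}$.

Section 2 states the assumptions. Section 3 treats sequential rules, and Section 4 treats rules with few stages, including the random pilot. Section 5 discusses the scope of the results. All proofs are in the appendix.

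## 2. Model Specification

The covariate values $0\le x_1<\dots<x_n$ are known and treated as fixed. The response $Y_i$ becomes known only if unit $i$ is selected. We may select $k$ units, and $\alpha=k/n$ is the subsampling proportion. Put $\mathbf f(x)=(1,x)^\top$, $\boldsymbol\beta=(\beta_0,\beta_1)^\top$ and $\theta=-\beta_1$.

**(A1)** The $Y_i$ are independent and Poisson distributed with means $\lambda(x_i)=\exp(\beta_0+\beta_1x_i)$. The parameter lies in a known rectangle $\mathcal B=[b_-,b_+]\times[-\theta_+,-\theta_-]$, where $b_-<b_+$ and $0<\theta_-<\theta_+$.

**(A2)** There are $\bar x>2/\theta_-$ and $c_0>0$ such that every interval $I\subset[0,\bar x]$ of length $|I|\ge\sqrt k/n$ contains between $c_0n|I|$ and $n|I|/c_0$ covariate values.

**(A3)** $k\ge k_0$ and $\alpha\le\alpha_0$.

The constants $k_0$ and $\alpha_0$, the generic positive constants $c$ and $C$, and all $O(\cdot)$ terms depend only on $\mathcal B$, $\bar x$, $c_0$ and, where it occurs, the number of stages. For estimation we fix a compact rectangle $\mathcal B'$ which contains $\mathcal B$ in its interior and on which $\theta>2/\bar x$. The ranges of $\theta$ on $\mathcal B$ and $\mathcal B'$ are denoted by $\Theta$ and $\Theta'$.

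**Example 2.1** (exponential and uniform distribution). Suppose the covariate is drawn from a density on $[0,\infty)$ that is bounded away from $0$ and $\infty$ on $[0,\bar x]$. If $k/(\log n)^2\to\infty$, then (A2) holds with probability tending to one. This follows from the Chernoff bound, applied to a partition of $[0,\bar x]$ into cells of length about $\sqrt k/(4n)$. Both examples of Reuter and Schwabe (2024) are covered: the exponential distribution for every $\mathcal B$, and the uniform distribution on $[0,1]$ for $\theta_->2$.

Other left endpoints reduce to our setting by a shift. Positive slopes with a finite right endpoint reduce to it by a reflection.

## 3. Subsampling Design

A design is a vector $w\in[0,1]^n$ with $\sum_iw_i=k$. A subsample $S$ is identified with its indicator vector. The information matrix is
$$\mathbf M(w,\boldsymbol\beta)=\frac1k\sum_iw_i\lambda(x_i)\mathbf f(x_i)\mathbf f(x_i)^\top .$$
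Let $w^\theta$ maximize its determinant. This is the locally $D$-optimal subsampling design for the empirical distribution of the covariate, and it does not depend on $\beta_0$.

Define the sensitivity function
$$\psi(x;w,\theta)=\tfrac12\lambda(x)\,\mathbf f(x)^\top\mathbf M(w,\boldsymbol\beta)^{-1}\mathbf f(x),\qquad \psi_\theta=\psi(\,\cdot\,;w^\theta,\theta).$$
By first order optimality, $w^\theta$ maximizes $\sum_iw_i\psi_\theta(x_i)$ over all designs (cf. Sahm and Schwabe, 2001). Put $s_\theta=\min\{\psi_\theta(x_i):w_i^\theta>0\}$. Then $w_i^\theta=1$ if $\psi_\theta(x_i)>s_\theta$, and $w_i^\theta=0$ if $\psi_\theta(x_i)<s_\theta$. Under our assumptions the two-interval case of Reuter and Schwabe (2024) applies (Lemma A.1):
$$\mathcal X(\theta)=\{x\ge0:\psi_\theta(x)\ge s_\theta\}=[0,a_1(\theta)]\cup[a_2(\theta),a_3(\theta)].$$
Each interval contains about $k/2$ units, and the second lies within $O(\alpha)$ of $2/\theta$.

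We express the loss in $D$-efficiency as a number of observations,
$$\rho(w,\theta)=k\left(1-\Big(\frac{\det\mathbf M(w,\boldsymbol\beta)}{\det\mathbf M(w^\theta,\boldsymbol\beta)}\Big)^{1/2}\right).$$
A *rule* selects $k$ distinct units one after another. Each choice may depend on all covariate values, on the responses seen so far, and on independent randomization. If $S$ is the resulting subsample, the *regret* of the rule is $R(\boldsymbol\beta)=\mathrm E_{\boldsymbol\beta}\,\rho(S,\theta)$.

Consider the following rule. Here $m=\lfloor k/10\rfloor$, and estimates are obtained by maximizing over $\mathcal B'$ the likelihood of all responses seen so far.

1. Select the $m$ units with the smallest covariate values.
2. For $j=1,\dots,m$, compute the current estimate $\tilde\theta_j$. Select a new unit from the middle third, by rank, of the units in $[a_2(\tilde\theta_j),a_3(\tilde\theta_j)]$. We call these units *probes*.
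3. Compute the current estimate $\hat\theta$. Add all remaining units in $[0,a_1(\hat\theta)]$. Then add arbitrary units from $[a_2(\hat\theta),a_3(\hat\theta)]$ until $k$ units are selected.

Put
$$\kappa=\frac{e^2-1}{4}\approx1.597,\qquad K=\max\{1,\min\{k,\,n^4/k^5\}\}.$$

**Theorem 3.1.** *Assume (A1)–(A3).*

*(i) For every rule and every $\beta_0\in[b_-,b_+]$ there is a $\theta\in\Theta$ with*
$$R(\boldsymbol\beta)\ge\kappa e^{-\beta_0}\log K-C.$$

*(ii) The rule given by Steps 1–3 satisfies*
$$R(\boldsymbol\beta)\le\kappa e^{-\beta_0}\log K+C\qquad\text{for all }\boldsymbol\beta\in\mathcal B.$$

*In particular, the infimum over all rules of $\sup_{\mathcal B}e^{\beta_0}R(\boldsymbol\beta)$ equals $\kappa\log K+O(1)$.*

**Remark 3.1.** The form of $K$ has a simple informal explanation. The leftmost units are optimal for every slope in $\Theta$, and they carry information of order $k\alpha^2$ on it. The $j$th unit aimed at $2/\theta$ therefore has a squared error, and a cost, of order $1/(k\alpha^2+j)$. Once $k\alpha^2+j$ exceeds $\alpha^{-2}$, the error is smaller than the length of the right interval, and the unit typically belongs to the optimal subsample anyway. Summing the costs up to that point gives order $\log K$.

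The loss cannot be recovered at the estimation stage. In the next statement, the leading term $2$ is the Cramér–Rao bound under the locally optimal design.

**Corollary 3.2.** *Assume (A1)–(A3). For every rule and every estimator $\hat{\boldsymbol\beta}$ based on its observations there is a $\boldsymbol\beta\in\mathcal B$ with*
$$k\,\mathrm E_{\boldsymbol\beta}\big[(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf M(w^\theta,\boldsymbol\beta)(\hat{\boldsymbol\beta}-\boldsymbol\beta)\big]\ge2+\frac2k\big(\kappa e^{-\beta_0}\log K-C\big).$$

## 4. Efficiency

Responses often have to be collected in batches. An *$r$-stage rule* selects $r$ batches and sees the responses of a batch only after the whole batch has been chosen. Batch sizes may be zero and may depend on earlier responses. Let $R_r$ be the infimum of $\sup_{\mathcal B}R(\boldsymbol\beta)$ over all $r$-stage rules.

We first compare the best pilot with the uniform random pilot.

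**Theorem 4.1.** *Assume (A1)–(A3).*

*(i) We have $c\min\{\sqrt k,\alpha^{-2}\}\le R_2\le C\min\{\sqrt k,\alpha^{-2}\}$. The two-stage rule consisting of Steps 1 and 3 alone has regret at most $C\alpha^{-2}$ on $\mathcal B$.*

*(ii) Every two-stage rule whose first batch is a simple random sample, of any fixed size, has $\sup_{\mathcal B}R(\boldsymbol\beta)\ge c\sqrt k$.*

Thus, for a fixed small subsampling proportion, the leftmost pilot gives efficiency $1-O(1/k)$. After a uniform random pilot, no choice of the second batch can guarantee more than $1-c/\sqrt k$.

**Theorem 4.2.** *Fix $r\ge3$ and $\gamma\in(0,1)$. Let $n\to\infty$ and $k=\lfloor n^\gamma\rfloor$, and assume (A1) and (A2) with fixed constants. If $\gamma>4/5$, then $R_r$ stays bounded. If $\gamma<4/5$, then $R_r=n^{g_r(\gamma)+o(1)}$, where*
$$g_r(\gamma)=\min\Big\{\frac\gamma r,\ \frac{2-2\gamma}{r-1},\ \frac{4-5\gamma}{r-3}\Big\}$$
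*and the last term is omitted for $r=3$.*

Since $g_3(\gamma)\to1/5$ as $\gamma\uparrow4/5$, the exponent for three stages is discontinuous. Table 1 gives some values.

**Table 1.** Order of the worst-case regret for $k=\lfloor n^\gamma\rfloor$. The second column is a lower bound. The last column gives the minimax value of $e^{\beta_0}R$ up to $O(1)$.

| $\gamma$ | two stages, uniform pilot | two stages | three stages | sequential |
|---|---|---|---|---|
| $1/2$ | $n^{1/4}$ | $n^{1/4}$ | $n^{1/6}$ | $\frac12\kappa\log n$ |
| $2/3$ | $n^{1/3}$ | $n^{1/3}$ | $n^{2/9}$ | $\frac23\kappa\log n$ |
| $3/4$ | $n^{3/8}$ | $n^{3/8}$ | $n^{1/4}$ | $\frac14\kappa\log n$ |
| $9/10$ | $n^{9/20}$ | $n^{1/5}$ | bounded | bounded |

## 5. Concluding Remarks

Under (A1)–(A3), the locally $D$-optimal subsample can be matched up to a bounded number of observations exactly when $K$ stays bounded. For growing $k$ this means that $k$ is at least of order $n^{4/5}$. In practice, the results suggest starting with the smallest covariate values, because these belong to the final subsample anyway.

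We have not identified the bounded term in Theorem 3.1, and for the estimation risk we prove only a lower bound. Our assumptions exclude large subsampling proportions, where the two intervals may merge. They also exclude covariates that are unbounded in the direction of increasing mean response.

## Appendix A. Proofs

We use the abbreviations
$$z=2/\theta,\qquad H=1+k\alpha^2,\qquad\omega=1-e^{-2},\qquad\iota=4e^{\beta_0-2}.$$
Then $\omega/\iota=\kappa e^{-\beta_0}$ and $\log(1+k/H^2)=\log K+O(1)$. Let $x_c=\min_{\theta\in\Theta'}1/\theta$. A point or unit is called *left* if $x\le x_c$, and *right* otherwise.

### A.1. The locally optimal design

In this subsection we set $\beta_0=0$ and write $\mathbf M(w,\theta)$. Define
$$\ell_\theta(x)=(s_\theta-\psi_\theta(x))_+,\qquad\Delta(w,\theta)=\|\mathbf M(w,\theta)-\mathbf M(w^\theta,\theta)\|,$$
$$L(w,\theta)=\sum_i(w_i^\theta-w_i)\psi_\theta(x_i)=\sum_i|w^\theta_i-w_i|\,|\psi_\theta(x_i)-s_\theta|.$$
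Let $\mu_1,\mu_2$ be the eigenvalues of $\mathbf M(w^\theta,\theta)^{-1}\mathbf M(w,\theta)$. Then $(\mu_1+\mu_2)/2=1-L/k\in[0,1]$, and hence
$$\rho=L+\tfrac k2(\sqrt{\mu_1}-\sqrt{\mu_2})^2,\qquad \frac{\rho-L}k\le(\mu_1-1)^2+(\mu_2-1)^2\le\frac{4\rho}k.\tag{A.1}$$
By Lemma A.1(b) below, the eigenvalues of $\mathbf M(w^\theta,\theta)$ lie in $[c,C]$. It follows that
$$\sum_iw_i\ell_\theta(x_i)\le L\le\rho\le L+Ck\Delta^2,\qquad k\Delta^2\le C\rho.\tag{A.2}$$

The classical optimal design has mass $1/2$ at each of $0$ and $z$ (Rodríguez-Torreblanca and Rodríguez-Díaz, 2007). Denote its information matrix by $\mathbf M^\circ$. With $t=\theta x$, its sensitivity function satisfies
$$\psi^\circ=e^{-t}\Big[\big(1-\tfrac t2\big)^2+\tfrac{e^2t^2}4\Big],\qquad\frac{d\psi^\circ}{dt}=-\frac{1+e^2}4\,e^{-t}\Big(t-\frac4{1+e^2}\Big)(t-2).$$
So $\psi^\circ\le1$ on $[0,\infty)$, with equality only at $0$ and $z$. For left $x$ we have $1-\psi^\circ(x)\ge cx$. Near $z$,
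$$1-\psi^\circ(x)=\omega\,d_\theta(x)^2\big(1+O(d_\theta(x))\big),\qquad\text{where }d_\theta(x)=|\log(\theta x/2)|.\tag{A.3}$$

**Lemma A.1.** *Let $\theta\in\Theta'$.*

*(a) For every design $w$ and every $1$-Lipschitz function $g:[0,\infty)\to[-1,1]$,*
$$\Big|\frac1k\sum_iw_ig(x_i)-\frac{g(0)+g(z)}2\Big|\le C\Big(\alpha+\frac{\rho(w,\theta)}k\Big)^{1/2}.$$
*In particular, $\rho(w,\theta)\ge ck$ if the right units have total weight at most $k/4$.*

*(b) We have $\mathbf M(w^\theta,\theta)=\mathbf M^\circ+O(\alpha)$ and $\mathcal X(\theta)=[0,a_1]\cup[a_2,a_3]$. Both intervals have length in $[c\alpha,C\alpha]$ and weight $k(1/2+O(\alpha))$. The second contains the local maximum point $\zeta=z+O(\alpha)$ of $\psi_\theta$.*

*(c) For left $x$ we have $\ell_\theta(x)\ge cx-C\alpha$. For right $x$ put $D_\theta(x)=\psi_\theta(\zeta)-\psi_\theta(x)$. Then, for $0<\eta\le1$,*
$$\sqrt\omega\,(1-C\eta)\min\{d_\theta(x),\eta\}-C\alpha\le\sqrt{\ell_\theta(x)}\le\sqrt{D_\theta(x)}\le\sqrt\omega\,d_\theta(x)+Cd_\theta(x)^2+C\alpha.$$
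*In particular, $\sqrt{\ell_\theta(x)}\ge c\min\{d_\theta(x),1\}-C\alpha$ for right $x$.*

*Proof.* (a) By (A2), some design has weight $k/2$ within $C\alpha$ of each of $0$ and $z$. Hence $(\det\mathbf M(w,\theta)/\det\mathbf M^\circ)^{1/2}\ge1-\varepsilon$ with $\varepsilon=C\alpha+\rho/k$. Because $\psi^\circ\le1$, the computation (A.1) also applies with $\mathbf M^\circ$ as the reference matrix. It gives
$$\frac1k\sum_iw_i(1-\psi^\circ(x_i))\le\varepsilon,\qquad\|\mathbf M(w,\theta)-\mathbf M^\circ\|\le C\sqrt\varepsilon.$$
Now $1-\psi^\circ(x)\ge c\min\{x^2,(x-z)^2,1\}$. By the Cauchy–Schwarz inequality, moving each unit to the nearer of $0$ and $z$ changes the average of any such $g$ by $O(\sqrt\varepsilon)$. Applied to a multiple of $x^2e^{-\theta x}$, this shows that the proportion moved to $z$ is $1/2+O(\sqrt\varepsilon)$, which proves the inequality. For the last claim take $g(x)=\min\{(x-x_c)_+,x_c,1\}$.

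(b) By (a), $\mathbf M(w^\theta,\theta)=\mathbf M^\circ+O(\sqrt\alpha)$. Thus $e^{\theta x}\psi_\theta'(x)$ is a quadratic whose coefficients are within $O(\sqrt\alpha)$ of those for $\psi^\circ$. So $\psi_\theta$ decreases, increases and decreases again, with a local maximum at $\zeta=z+O(\sqrt\alpha)$.

More than $k$ units lie within $C\alpha$ of $z$, and one of them has weight less than one. Hence $s_\theta\ge1-C\sqrt\alpha$, and $\mathcal X(\theta)$ lies in small neighbourhoods of $0$ and $z$. By (a), these carry weights $kp$ and $k(1-p)$ with $p$ close to $1/2$. So $\mathcal X(\theta)$ has the stated form, and $\zeta\in[a_2,a_3]$. All its units, except possibly those at $a_1,a_2,a_3$, have weight one. Assumption (A2) now gives the bounds on the lengths.

Consequently, $\psi_\theta$ and its derivative agree up to $O(\alpha)$ with those of
$$\tfrac12e^{-\theta x}\Big[\frac{(1-x/\zeta)^2}p+\frac{e^{\theta\zeta}(x/\zeta)^2}{1-p}\Big].\tag{A.4}$$
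The equation $\psi_\theta'(\zeta)=0$ gives $2/\zeta-\theta=O(\alpha)$. The equation $\psi_\theta(a_1)=\psi_\theta(a_2)$ gives $p=1/2+O(\alpha)$. This proves (b).

(c) By (b), $\psi_\theta-\psi^\circ$ and its first two derivatives are $O(\alpha)$ on $[0,\infty)$. Moreover, $s_\theta=1+O(\alpha)$ and $0\le\psi_\theta(\zeta)-s_\theta\le C\alpha^2$. The claim for left $x$ follows.

Near $z$, Taylor's formula with integral remainder gives $D_\theta(x)=(x-\zeta)^2G(x)$ and $1-\psi^\circ(x)=(x-z)^2G^\circ(x)$, where $G^\circ\ge c$ and $G=G^\circ+O(\alpha)$. At all other right points, $D_\theta$ and $1-\psi^\circ$ exceed $c$ and differ by $O(\alpha)$. So at every right point
$$\sqrt{D_\theta}=\sqrt{1-\psi^\circ}+O(\alpha),\qquad\sqrt{D_\theta}-C\alpha\le\sqrt{\ell_\theta}\le\sqrt{D_\theta}.$$
The claim follows from (A.3) and the shape of $\psi^\circ$. ∎

The next lemma shows that the optimal design moves at bounded speed with the slope. For two designs put
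$$F(x)=\frac1k\sum_{x_i\le x}(w_i-w_i'),\qquad W(w,w')=\int|F|.$$
For Lipschitz $g$ we have $k^{-1}\sum_i(w_i-w_i')g(x_i)=-\int g'F$, which is at most $\|g'\|_\infty W$ in modulus.

**Lemma A.2.** *Let $\theta,\theta'\in\Theta'$ and $\delta=|\theta-\theta'|$. Then $W(w^\theta,w^{\theta'})\le C\delta$, $\Delta(w^{\theta'},\theta)\le C\delta$ and $L(w^{\theta'},\theta)\le Ck\delta^2$. In particular, $w^\theta$ is unique.*

*Proof.* Write $w=w^\theta$, $w'=w^{\theta'}$ and $\Delta=\Delta(w',\theta)$. We first show that $W\le C\Delta$. Differentiation maps the span of $e^{-\theta x}$, $xe^{-\theta x}$ and $x^2e^{-\theta x}$ onto itself. Hence
$$\Big|\int e^{-\theta x}F\Big|+\Big|\int xe^{-\theta x}F\Big|\le C\Delta.\tag{A.5}$$
Let $kp$ and $kp'$ be the weights on the left units. Suppose that $u=p-p'\ge0$; otherwise argue with $-F$. Then $0\le F\le u$ on $[0,x_c]$, $F=u$ on $[x_c/2,x_c]$, and $F=0$ beyond $\bar x$.

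On the right, each design fills a run of consecutive units, with fractional weights at most at the two ends. So there are real numbers $E,E'$ such that, for $x\ge x_c$ and $j=\#\{i:x_i\le x\}$,
$$kF(x)=\min\{k(1-p'),(E'-j)_+\}-\min\{k(1-p),(E-j)_+\}.$$
If $E'\ge E$, then $F\ge0$ everywhere, and (A.5) gives $W\le C\Delta$. If $E'<E$, there is a $y\in[x_c,\bar x]$ with $0\le F\le u$ to the left of $y$ and $F\le0$ to its right. In that case
$$cu\le\int(y-x)e^{-\theta x}F\le C\Delta,\qquad\int e^{-\theta x}|F|\le2\bar xu+C\Delta,$$
and again $W\le C\Delta$.

Put $\mathbf M=\mathbf M(w,\theta)$, $\mathbf M'=\mathbf M(w',\theta)$ and $g=\psi(\,\cdot\,;w',\theta)-\psi(\,\cdot\,;w',\theta')$. By Lemma A.1(b), $\mathbf M(w',t)$ is uniformly positive definite for $t\in\Theta'$. It has a bounded derivative in $t$, so $\|g'\|_\infty\le C\delta$. Therefore
$$\begin{aligned}L(w',\theta)+L(w,\theta')&=\tfrac k2\operatorname{trace}\big[(\mathbf M^{-1}-\mathbf M'^{-1})(\mathbf M-\mathbf M')\big]+\sum_i(w_i-w_i')g(x_i)\\&\le-ck\Delta^2+Ck\delta\Delta.\end{aligned}$$
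Both terms on the left are nonnegative. Hence $\Delta\le C\delta$, and the other claims follow. ∎

Conversely, no design is nearly optimal for two well separated slopes.

**Lemma A.3.** *For every design $w$ and all $\theta,\theta'\in\Theta$,*
$$\rho(w,\theta)+\rho(w,\theta')\ge ck(\theta-\theta')^2-C.$$

*Proof.* Write the left side as $k\varepsilon^2$, and put $\delta=|\theta-\theta'|$. We may assume that $\varepsilon\le c_1\delta$ for a small constant $c_1$ and that $\delta\ge C_1\sqrt k/n$ for a large constant $C_1$, since otherwise the claim is immediate.

By Lemma A.1(a), the right units have weight at least $k/4$. By Lemma A.1(c), each of them satisfies $\sqrt{\ell_\theta}+\sqrt{\ell_{\theta'}}\ge c\delta-C\alpha$. With (A.2), this settles the case $\delta\ge C_2\alpha$ for a large constant $C_2$.

Now let $\delta<C_2\alpha$, and write $a_j=a_j(\theta)$. For the design with mass $1/2$ at $0$ and $z$, the sensitivity function at slope $-t$ has derivative $2/z-t$ at $x=z$; see (A.4). Apply Lemma A.1(a) to the functions $x^je^{-tx}$, $j\le3$. For $x\in[a_2,a_3]$ and $t$ between $\theta$ and $\theta'$, this gives
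$$\partial_t\partial_x\psi(x;w,t)=-1+O(\sqrt\alpha).$$
By (A.2), the derivatives of $\psi_\theta$ and $\psi_{\theta'}$ are within $C\varepsilon$ of those of $\psi(\,\cdot\,;w,\theta)$ and $\psi(\,\cdot\,;w,\theta')$. Hence $|(\psi_\theta-\psi_{\theta'})'|\ge\delta/2$ on $[a_2,a_3]$.

The function $u=\psi_\theta-s_\theta$ vanishes at $a_2$ and $a_3$. So $\tilde u=\psi_{\theta'}-s_{\theta'}$ satisfies $|\tilde u(a)|\ge c\delta\alpha$ at some $a\in\{a_2,a_3\}$. Within $O(\alpha)$ of $z$, both functions have second derivative $-\omega\theta^2/2+O(\alpha)$. It follows that $|a-\zeta|\ge c\alpha$, and that $|u'|\ge c\alpha$ and $|\tilde u'|\le C\alpha$ within distance $c\alpha$ of $a$.

Thus, on a suitable side of $a$, there is an interval of length $c\delta$ on which $u$ and $\tilde u$ have opposite signs and moduli at least $c\delta\alpha$. For $C_1$ large, (A2) places at least $cn\delta$ units in this interval. Each has $\{w_i^\theta,w_i^{\theta'}\}=\{0,1\}$ and so contributes at least $c\delta\alpha$ to $L(w,\theta)+L(w,\theta')$. The total is at least $ck\delta^2$. ∎

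### A.2. Lower bounds

Fix $\beta_0$ and a rule. Give $\tau=\log\theta$ a squared cosine prior density $\pi$ on $\log\Theta$. It vanishes at the endpoints and has finite Fisher information. In this subsection $\mathrm P$ and $\mathrm E$ include the prior.

Let $(X_t,Y_t)$ be the $t$th observation. Let $\mathcal F_t$ be generated by the randomization and the first $t$ responses. For a stopping time $T\le k$, the joint density of $\tau$ and the stopped data has logarithmic derivative
$$V=\frac{\pi'(\tau)}{\pi(\tau)}-\sum_{t\le T}\theta X_t\big(Y_t-\lambda(X_t)\big)$$
in $\tau$. Given $\tau$, the sum is a stopped martingale. Hence $\mathrm EV^2\le C+\mathrm E\sum_{t\le T}\theta^2X_t^2\lambda(X_t)$.

Each summand is at most $\iota$. For a left unit it is at most $C(\ell_\theta(X_t)+\alpha^2)$, by Lemma A.1(c). Let $y$ be the expected sum of $\ell_\theta$ over all selected left units. If at most $j$ right units are observed up to time $T$, then
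$$\mathrm EV^2\le J(j):=\iota j+C_3(H+y),\tag{A.6}$$
with a constant $C_3\ge1$.

Let $A\in\mathcal F_T$, let $U$ be $\mathcal F_T$-measurable on $A$, and let $g$ be the projection onto $[-\eta,\eta]$. Integration by parts in $\tau$ gives $\mathrm E[1_Ag(U-\tau)V]=\mathrm P(A,\,|U-\tau|<\eta)$. The Cauchy–Schwarz inequality yields a truncated van Trees inequality,
$$\mathrm P(A,\,|U-\tau|<\eta)^2\le\mathrm EV^2\cdot\mathrm E\big[1_A\min\{(U-\tau)^2,\eta^2\}\big]\le\eta^2\,\mathrm EV^2.\tag{A.7}$$
Note that $|U-\tau|=d_\theta(x)$ for $U=\log(2/x)$.

Let $N$ be the number of selected right units. Let $T_j$ be the number of responses seen before the $j$th right unit is selected, with $T_j=k$ if $N<j$. This is a stopping time, and (A.6) applies to it.

**Lemma A.4.** *If $\mathrm P(N<j)\le\Lambda\,(J(j)/k)^{1/3}$ for all $1\le j\le k/4$, then*
$$\mathrm EL(S,\theta)\ge\kappa e^{-\beta_0}\log K-C(1+\Lambda).$$

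*Proof.* Let $Z_j$ be the covariate value of the $j$th right unit. Put $J=J(j)$, $\eta=J^{-1/3}$, $A=\{N\ge j\}$ and $v=\mathrm E[1_A\min\{d_\theta(Z_j)^2,\eta^2\}]$. By (A.7) at time $T_j$,
$$\sqrt{Jv}\ge1-\mathrm P(N<j)-v/\eta^2.$$
Considering the cases $v\le1/J$ and $v>1/J$, we obtain $\sqrt{Jv}\ge1-\Lambda(J/k)^{1/3}-J^{-1/3}$. Lemma A.1(c), Minkowski's inequality and $(1-t)_+^2\ge1-2t$ now give
$$\mathrm E[1_A\ell_\theta(Z_j)]\ge\frac\omega J-C\big(\Lambda k^{-1/3}J^{-2/3}+J^{-4/3}+\alpha J^{-1/2}\big).$$
Sum over $j\le k/(4H)$. Since $J\ge\iota j$ and $\alpha^2k/H\le1$, the error terms add up to at most $C(1+\Lambda)$. The main terms add up to at least
$$\frac\omega\iota\log\Big(1+\frac{ck}{H(H+y)}\Big)\ge\frac\omega\iota\big[\log(1+k/H^2)-\log(1+y)\big]-C.$$
The left units contribute a further $y$ to the lower bound for $\mathrm EL$ in (A.2). As $y-(\omega/\iota)\log(1+y)\ge-C$, the lemma follows. ∎

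*Proof of Theorem 3.1(i).* It suffices to bound $\mathrm E\rho$ from below, so we may assume $\mathrm E\rho\le\kappa e^{-\beta_0}\log K$. Lemma A.1(a) then gives $\mathrm P(N<k/4)\le C(\log k)/k\le Ck^{-1/3}$. Apply Lemma A.4 and $\rho\ge L$. ∎

*Proof of Corollary 3.2.* Give $\beta_0$ an independent squared cosine prior. Let $Q$ be the prior mean of the left side of the claim. We may assume $Q\le3$, since $k$ is large.

Project $-\hat\beta_1$ onto $\Theta$, and let $\hat\tau$ be the logarithm of the result. Then $v(\beta_0)=k\,\mathrm E[(\hat\tau-\tau)^2\mid\beta_0]$ has mean at most $C$. On $\{N<j\}$ we have $T_j=k$. Chebyshev's inequality and (A.7) therefore give
$$\mathrm P(N<j\mid\beta_0)\le\frac{v(\beta_0)}{k\eta^2}+\eta\sqrt{J(j)}.$$
With $\eta=k^{-1/3}J(j)^{-1/6}$, Lemma A.4 applies with $\Lambda=1+v(\beta_0)$. Averaging over $\beta_0$ yields $\mathrm EL\ge\kappa\,\mathrm E[e^{-\beta_0}]\log K-C$.

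Let $\mathbf V$ be the gradient in $\boldsymbol\beta$ of the logarithm of the joint density of parameter and data. Integration by parts gives $\mathrm E[(\hat{\boldsymbol\beta}-\boldsymbol\beta)^\top\mathbf V]=2$. Given $\boldsymbol\beta$, the score of the data has mean zero and covariance $k\,\mathrm E_{\boldsymbol\beta}\mathbf M(S,\boldsymbol\beta)$. By the Cauchy–Schwarz inequality,
$$4\le Q\cdot\tfrac1k\mathrm E\big[\mathbf V^\top\mathbf M(w^\theta,\boldsymbol\beta)^{-1}\mathbf V\big]\le 2Q\Big(1-\frac{\mathrm EL-C}k\Big).$$
Thus $Q\ge2+2(\mathrm EL-C)/k$. The claim holds on average over the prior, and hence for some $\boldsymbol\beta$. ∎

*Proof of the lower bounds in Theorems 4.1 and 4.2.* Take an $r$-stage rule. Put $Q=1+\sup_{\mathcal B}R$ and $\varepsilon=1/(8r)$, so that $y\le\mathrm EL\le Q$. Let $N_t$ be the number of right units in the first $t$ batches. With a large constant $C_4$, define
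$$\nu_0=0,\qquad J_0=\max\{1,\mathrm E(\pi'/\pi)^2\},\qquad\nu_{t+1}=\nu_t+C_4QJ_t,\qquad J_{t+1}=J(\nu_{t+1}).$$
By induction, $J_t\le C(k\alpha^2+Q)Q^{t-1}$ for $1\le t\le r$.

Let $A_t=\{N_s\le\nu_s\text{ for all }s\le t\}$. Stop at the end of stage $t$, or earlier, just before the first batch with $N_s>\nu_s$ is observed. For this stopping time $T$ we have $\mathrm EV^2\le J_t$. On $A_t$, batch $t+1$ is $\mathcal F_T$-measurable.

Apply (A.7) with $\eta=\varepsilon J_t^{-1/2}$ to a right unit drawn at random from batch $t+1$, if there is one. It shows that, with probability at most $2\varepsilon$, the event $A_t$ occurs and more than half of the right units of this batch have $d_\theta<\eta$. If $J_t\le c\alpha^{-2}$ for a small constant $c$, then every right unit with $d_\theta\ge\eta$ has $\ell_\theta\ge c\eta^2$, by Lemma A.1(c). Also $\mathrm P(L>Q/\varepsilon)\le\varepsilon$. For $C_4$ large, we conclude that
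$$\mathrm P(A_t\setminus A_{t+1})\le3\varepsilon\qquad\text{whenever }J_t\le c\alpha^{-2}.$$
For $t=0$ this condition holds by (A3). Suppose that it holds for all $t\le r-2$. Then $\mathrm P(A_{r-1})\ge1-3r\varepsilon$.

Let $\theta_S$ minimize $\rho(S,\cdot)$ over $\Theta$. On $A_{r-1}$ it is determined by the first $r-1$ stages. By (A.7), $|\log\theta_S-\tau|\ge\varepsilon J_{r-1}^{-1/2}$ with probability at least $1/2$. Lemma A.3 gives $2\rho(S,\theta)\ge ck(\theta_S-\theta)^2-C$. Since $Q\ge1$, it follows that
$$Q\ge ck/J_{r-1}.\tag{A.8}$$

We have shown that either $(k\alpha^2+Q)Q^{r-1}\ge ck$, or $r\ge3$ and $(k\alpha^2+Q)Q^{r-3}\ge c\alpha^{-2}$. Hence
$$Q\ge c\min\{k^{1/r},\alpha^{-2/(r-1)}\},\qquad\text{or}\qquad r\ge3\ \text{ and }\ k\alpha^4Q^{r-3}\ge c.$$
For $r=2$ this is the lower bound in Theorem 4.1(i). Since $k\alpha^4\sim n^{5\gamma-4}$, it also gives the lower bound in Theorem 4.2.

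Finally, let $r=2$, and let the first batch be a simple random sample of size $k_1$. By (A2) and Lemma A.1(c), at least $cn$ units lie in $[x_c/2,x_c]$, where $\ell_\theta\ge c$. Thus $Q\ge c(1+k_1)$. At the end of the first stage $\mathrm EV^2\le C(1+k_1)$, so the argument for (A.8) gives $Q\ge ck/(1+k_1)$. Multiplying the two bounds proves Theorem 4.1(ii). ∎

### A.3. Upper bounds

Now $\boldsymbol\beta\in\mathcal B$ is fixed. We allow any fixed number $m'\le m$ of probes in Step 2. Probe $j$ may use any $\tilde\theta_j\in\Theta'$ determined by earlier responses. The rule can always be carried out: by Lemma A.1(b), each interval of $\mathcal X(\cdot)$ contains between $0.49k$ and $0.51k$ units, and together they contain between $k$ and $k+3$.

Let $Z_j$ be the covariate value of probe $j$. Put $\delta_j=|\tilde\theta_j-\theta|$ and $\delta=|\hat\theta-\theta|$. Since $Z_j=2/\tilde\theta_j+O(\alpha)$, Lemma A.1(c) gives
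$$\sqrt{D_\theta(Z_j)}\le\sqrt\omega\,\delta_j/\theta+C\delta_j^2+C\alpha.\tag{A.9}$$

**Lemma A.5.** *There is a constant $c_5>0$ such that, with $\mathcal E=\{j:\delta_j\ge c_5\alpha\}$,*
$$\rho(S,\theta)\le C+Ck\delta^2+\sum_{j\in\mathcal E}D_\theta(Z_j)+\frac Ck\Big(\sum_{j\in\mathcal E}\delta_j\Big)^2.\tag{A.10}$$
*In particular,*
$$\rho(S,\theta)\le C\Big(1+k\delta^2+\sum_{j\in\mathcal E}\delta_j^2\Big).\tag{A.11}$$

*Proof.* Let $\mathcal O$ be the set of $j$ with $Z_j\notin\mathcal X(\hat\theta)$. If $j\in\mathcal O$, then one of the outer thirds of the units in $[a_2(\tilde\theta_j),a_3(\tilde\theta_j)]$ lies entirely on one side of $[a_2(\hat\theta),a_3(\hat\theta)]$. By (A2), at least $k/20$ of these units have weight one in $w^{\tilde\theta_j}$ and distance at least $c\alpha$ from $\mathcal X(\hat\theta)$. Using the distance to $\mathcal X(\hat\theta)$ as a test function, we get $W(w^{\tilde\theta_j},w^{\hat\theta})\ge c\alpha$. By Lemma A.2,
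$$\alpha\le C(\delta_j+\delta)\qquad\text{for }j\in\mathcal O.$$

Up to changes in a bounded number of weights, $S$ arises from $w^{\hat\theta}$ by inserting the units $Z_j$, $j\in\mathcal O$, and removing equally many units $Z_j'\in[a_2(\hat\theta),a_3(\hat\theta)]$. We have $\psi_\theta(Z_j')\le\psi_\theta(\zeta)$ and $|Z_j-Z_j'|\le C(\delta_j+\delta)$. By Lemma A.2,
$$L(S,\theta)\le C+Ck\delta^2+\sum_{j\in\mathcal O}D_\theta(Z_j),\qquad\Delta(S,\theta)\le\frac Ck+C\delta+\frac Ck\sum_{j\in\mathcal O}\delta_j.$$
For $c_5$ small, every $j\in\mathcal O\setminus\mathcal E$ satisfies $\alpha+\delta_j\le C\delta$, and hence $D_\theta(Z_j)\le C\delta^2$. Now (A.2) gives (A.10). For $j\in\mathcal E$, (A.9) gives $D_\theta(Z_j)\le C\delta_j^2$. Together with the Cauchy–Schwarz inequality, this yields (A.11). ∎

Let $\hat{\boldsymbol\beta}_j$, with slope $-\hat\theta_j$, be the estimate based on Step 1 and the first $j$ probes. We write $\|\cdot\|_q$ for the $L^q$ norm.

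**Lemma A.6.** *(a) For $q\ge2$ and $0\le j\le m'$ we have $\|\hat\theta_j-\theta\|_q\le C_q(H+j)^{-1/2}$.*

*(b) For the sequential rule of Section 3 and $H\le j\le m$,*
$$\|\hat\theta_j-\theta\|_2\le\frac\theta{\sqrt{\iota j}}\,(1+C\varepsilon_j),\qquad\text{where }\varepsilon_j=\sqrt{H/j}+\sqrt{j/k}.$$

*Proof.* Unmarked sums run over the $m+j$ observations. Put $(v_0,v_1)^\top=\hat{\boldsymbol\beta}_j-\boldsymbol\beta$ and $(U_0,U_1)^\top=\sum(Y-\lambda(x))\mathbf f(x)$.

(a) By (A2), the units of Step 1 lie in $[0,C\alpha]$ and have empirical variance at least $c\alpha^2$. They therefore contribute at least $ck(v_0^2+\alpha^2v_1^2)$ to $\sum(v_0+v_1x)^2$. Each probe contributes at least $\max\{0,\,x_c^2v_1^2/2-v_0^2\}$, and $j\le k$.

The Poisson means lie in $[c,C]$ for $x\in[0,\bar x]$ and parameters in $\mathcal B'$. Since $\hat{\boldsymbol\beta}_j$ has at least the likelihood of $\boldsymbol\beta$, Taylor's formula gives
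$$c\big(kv_0^2+(k\alpha^2+j)v_1^2\big)\le U_0v_0+U_1v_1.$$
For martingale differences $\xi_t$, the inequalities of Burkholder and Minkowski give $\|\sum\xi_t\|_q^2\le C_q\sum\|\xi_t\|_q^2$ (Hall and Heyde, 1980, Theorem 2.10). Thus $\|U_0\|_q^2\le C_qk$ and $\|U_1\|_q^2\le C_q(k\alpha^2+j)$. It follows that $\|v_0\|_q\le C_qk^{-1/2}$ and $\|v_1\|_q\le C_q(k\alpha^2+j)^{-1/2}$. Since $v_1$ is bounded, (a) follows.

(b) We have $z^2\lambda(z)=\iota/\theta^2$ and $|Z_i-z|\le C(\delta_i+\alpha)$. By (a) and $\alpha\le\sqrt{H/j}$,
$$\Big\|\sum x^2\lambda(x)-\frac{j\iota}{\theta^2}\Big\|_4\le C(H+\sqrt j+j\alpha)\le Cj\varepsilon_j.$$
In particular, $\mathrm EU_1^2=\mathrm E\sum x^2\lambda(x)\le(j\iota/\theta^2)(1+C\varepsilon_j)$.

If $\hat{\boldsymbol\beta}_j$ is interior to $\mathcal B'$, the likelihood equation for the slope gives
$$U_1=\sum x\lambda(x)\big(e^{v_0+v_1x}-1\big)=v_1\sum x^2\lambda(x)+O\big((k\alpha+j)|v_0|+jv_1^2\big).$$
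On this event, the $L^2$ norm of $(j\iota/\theta^2)v_1-U_1$ is at most
$$C\big(\sqrt j\,\varepsilon_j+(k\alpha+j)k^{-1/2}+1\big)\le C\sqrt j\,\varepsilon_j.$$
On the complementary event, $v_0^2+v_1^2\ge c$ and so $|v_1|\le C(v_0^2+v_1^2)$. The $L^2$ norm of the right side is at most $C/j\le C\varepsilon_j/\sqrt j$. This proves (b). ∎

*Proof of Theorem 3.1(ii).* Here $\tilde\theta_{j+1}=\hat\theta_j$ and $\hat\theta=\hat\theta_m$. By Lemma A.6(a), $k\,\mathrm E\delta^2\le C$ and $\|\sum_j\delta_j\|_2\le C\sqrt k$. By (A.10), it remains to bound the sum of
$$e_j=\mathrm E\big[D_\theta(Z_{j+1})\,1\{\delta_{j+1}\ge c_5\alpha\}\big],\qquad0\le j<m.$$

For $j<H$ we have $e_j\le C\,\mathrm E\delta_{j+1}^2\le C/H$. These terms sum to $O(1)$.

Indices $j>k/H$ occur only if $k\alpha^2\ge1$. For them, $e_j\le C\alpha^{-2}\mathrm E\delta_{j+1}^4\le C\alpha^{-2}j^{-2}$. These terms sum to at most $CH/(k\alpha^2)=O(1)$.

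For $H\le j\le k/H$ we have $\alpha\sqrt j\le1$ and $\varepsilon_j\le2$. By (A.9) and Lemma A.6,
$$e_j\le\frac\omega{\iota j}\big(1+C\varepsilon_j+C\alpha\sqrt j\big).$$
Over this range the sums of $\varepsilon_j/j$ and $\alpha/\sqrt j$ are bounded, and the sum of $1/j$ is at most $\log(1+k/H^2)+1$. The total is at most $\kappa e^{-\beta_0}\log K+C$. ∎

*Proof of the upper bounds in Theorems 4.1 and 4.2.* Without probes, (A.11) and Lemma A.6(a) give $R\le C(1+k/H)\le C\alpha^{-2}$.

For general $r\ge2$ and $Q\ge1$ put
$$j_t=\min\big\{m,\ \lfloor(k\alpha^2+Q)Q^{t-1}-k\alpha^2\rfloor\big\},\qquad1\le t\le r-1.$$
The first stage consists of Step 1 and $j_1\le Q$ probes for an arbitrary fixed slope in $\Theta$. For $2\le t\le r-1$, stage $t$ brings the number of probes to $j_t$, using $\hat\theta_{j_{t-1}}$. Stage $r$ is Step 3.

The first stage contributes at most $CQ$ to the expectation of (A.11). By Lemma A.6(a), stage $t\in\{2,\dots,r-1\}$ contributes at most $C(j_t-j_{t-1})/(H+j_{t-1})\le CQ$. Moreover,
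$$k\,\mathrm E\delta^2\le C+\frac{Ck}{(k\alpha^2+Q)Q^{r-2}}.$$
The choice $Q=\min\{k^{1/r},\alpha^{-2/(r-1)}\}$ gives $R\le CQ$. This completes the proof of Theorem 4.1 and accounts for the first two terms in $g_r$.

For $r\ge3$, modify the rule by setting $j_{r-1}=m$. Then $k\,\mathrm E\delta^2\le C$. Stage $r-1$ is empty if $j_{r-2}=m$. Otherwise, by Markov's inequality and Lemma A.6(a), it contributes at most
$$Ck\,\mathrm P\big(|\hat\theta_{j_{r-2}}-\theta|\ge c_5\alpha\big)\le C_q\,k\,(k\alpha^4Q^{r-3})^{-q/2}$$
for every $q\ge2$. If $k\alpha^4Q^{r-3}$ is at least a fixed positive power of $n$, this is bounded for large $q$.

For $\gamma>4/5$ we may therefore take $Q=1$, and the regret is bounded. For $\gamma<4/5$ and $r\ge4$ we may take $Q=n^{(4-5\gamma+\varepsilon)/(r-3)}$ with any fixed $\varepsilon>0$. This gives the third term in $g_r$. ∎
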